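\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fmin}{F'_{\min}}
\newcommand{\Fmax}{F'_{\max}}
\newcommand{\EX}{\mathcal{E}}
\allowdisplaybreaks[4]

\begin{document}
\title{On the Sharp Optimality Condition of the Greedy Policy for Standard Reward Functions in the Restless Multi-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the restless bandit problem in which a user senses $k$ of $N$ identical, positively correlated two-state Markov channels in each slot. The expected reward is a standard function of the beliefs of the sensed channels, that is, symmetric, nondecreasing and affine in each belief. The greedy policy is known to be optimal when the ratio of the smallest to the largest slope of the reward exceeds any one of several thresholds. We determine the best possible threshold valid for all $N$ and $k$. It is an explicit series in the discount factor and the transition probabilities, and for every smaller value there is a concave reward for which the greedy policy is suboptimal. We also give a refinement for given $N$ and $k$, which improves all the earlier thresholds and is asymptotically exact when $k$ grows and $N/k$ converges. The limit is a step function of $N/k$, identified away from its jump points. For the cognitive radio model in which one idle channel suffices, we find the largest admissible discount factor for $N\ge 2k$, up to a factor independent of $N$ and $k$.
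\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider $N$ channels that evolve as independent copies of a Markov chain with a good state $1$ and a bad state $0$. Write $p=p_{11}$ and $q=p_{01}$ for the probabilities of entering the good state, and suppose that $\delta=p-q>0$. In each of $T$ slots a user senses $k$ channels, learns their states, and earns a reward that is nondecreasing in the number found good. Rewards are discounted by a factor $\beta\le1$. This is a restless multi-armed bandit problem~\cite{Whittle88}, a class that is PSPACE-hard in general~\cite{PT99}. The greedy, or myopic, policy senses the $k$ channels most likely to be good. We ask when it is optimal.

Work on this model follows two directions, both surveyed in~\cite{NM23}. One constructs index policies and approximation algorithms~\cite{LZ10,GMS10}. The other, to which this paper belongs, seeks conditions for exact optimality. For the linear reward the greedy policy is always optimal. This was shown for $N=2$ in~\cite{ZKL08}, for $k=1$ in~\cite{Ahmad09}, and for all $k$ in~\cite{AL09}. For nonlinear rewards it can fail~\cite{WC11}. Liu, Wang and Chen~\cite{LWC11} introduced the class of \emph{standard} rewards $F$ and gave a sufficient condition in terms of the smallest and largest slopes $\Fmin$ and $\Fmax$. Their condition, and the later ones known to us, ask that $\Fmin/\Fmax$ be at least some threshold. For identical channels and perfect sensing, these thresholds are as follows.
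\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Source & Threshold for $\Fmin/\Fmax$\\
\hline
\cite[Theorem 1]{LWC11} & $\beta\,(1-(1-p)^{N-k-1})$\\
\cite[Theorem 1]{WCLA12a} & $\beta\,(1-q)$\\
\cite[Theorem 1]{WCLA12b}, extending \cite{WC12} & $\sum_{j=1}^{T-1}(\beta\delta)^j$\\
\cite{LLA13} (sense $k$, use at most $m$) & $\beta$; also $\delta/(1-\delta)$ for $T=\infty$\\
\hline
\end{tabular}
\end{center}
None of the first three is always the smallest, and none comes with a matching lower bound.

Technically, the question is how much exploration can gain. That gain is governed by the cost of moving a bad channel forward in the order in which channels are sensed. The proofs in~\cite{AL09,LWC11,WCLA12a,LLA13} bound this cost by roughly $\Fmax$. We instead follow it from slot to slot, keeping track of how many channels were overtaken and how large their beliefs can be. The resulting bound is attained in the limit of many channels.

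Our contribution has three parts.
\begin{itemize}
\item Let $c_i$ be the probability that a channel is good $i+1$ slots after it was seen good, and put
\begin{equation}
\label{eq:rho}
\rho_n=p\sum_{j=1}^{n}(\beta\delta)^j\prod_{i=1}^{j-1}(1-c_i).
\end{equation}
The greedy policy is optimal if $\Fmin\ge\rho_n\Fmax$ for $n=\min\{T-1,N-k-1\}$. Theorem~\ref{thm:main} proves this with a still smaller threshold. Each condition in the table implies ours (Corollary~\ref{cor:compare}).

\item The series~\eqref{eq:rho} is best possible (Theorem~\ref{thm:sharp}). For $p<1$, the condition $\Fmin\ge r\Fmax$ guarantees optimality for all $N$, $k$ and standard $F$ \emph{if and only if} $r\ge\rho_{T-1}$. We also find the limit of the best threshold when $k\to\infty$ and $N/k\to\alpha$, for all $\alpha$ outside a discrete set.

\item We apply the results to three models of cognitive radio. When the user needs one idle channel and $N\ge2k$, the largest discount factor for which the greedy policy is always optimal has the exact order $(1+\delta(1-q))^{-k}$ (Theorem~\ref{thm:or}). This is exponentially larger than the earlier conditions allow.
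\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:standard} reduces optimality to one inequality. Section~\ref{sec:opt} proves the optimality condition and its sharpness. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}
\label{sec:model}
Throughout, $1\le k<N$, $0\le q<p\le1$ and $0<\beta\le1$. We write
\[
\delta=p-q,\qquad \theta=\beta\delta,\qquad M=N-k-1,\qquad I=[q,p].
\]
The \emph{belief} of a channel is the conditional probability that it is good, given the past. A channel sensed good has belief $p$ in the next slot, and one sensed bad has belief $q$. The belief $\omega$ of an unsensed channel becomes
\[
\tau\omega=q+\delta\omega .
\]
The map $\tau$ is increasing and sends $[0,1]$ onto $I$. In~\eqref{eq:rho} we have $c_i=\tau^ip$. As in~\cite{LWC11}, the initial states are independent and the initial beliefs lie in $I$.

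Capital letters $A,B,C,D$ denote lists of beliefs, possibly empty. We write $|A|$ for the length of $A$, $\tau A$ for its entrywise image, and $x[m]$ for the list of $m$ copies of $x$. The random variable $\xi(A)$ is the number of bad channels among independent channels with beliefs $A$. Lowering an entry of $A$ makes $\xi(A)$ stochastically larger.

Let $F(A)$ be the expected immediate reward for sensing channels with beliefs $A\in[0,1]^k$. The optimal expected discounted reward over $h$ remaining slots does not depend on the order of the belief vector $\Omega$. It satisfies $V_0=0$ and
\begin{equation}
\label{eq:dp}
V_h(\Omega)=\max_{(A,B)}\Big\{F(A)+\beta\,\E\,V_{h-1}\big(p[k-\xi],\tau B,q[\xi]\big)\Big\},\qquad \xi=\xi(A).
\end{equation}
The maximum is over all ways to split $\Omega$ into $k$ sensed beliefs $A$ and $N-k$ unsensed beliefs $B$. The \emph{greedy policy} always takes $A$ to consist of the $k$ largest beliefs.

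\begin{definition}
Let $T\in\{1,2,\dots\}\cup\{\infty\}$. The greedy policy is \emph{optimal up to horizon $T$} if it attains $V_h(\Omega)$ for every finite $h\le T$ and every $\Omega\in I^N$.
\end{definition}

Rewards are bounded. Hence optimality up to horizon $\infty$ implies, on letting $h\to\infty$, optimality for the infinite-horizon discounted reward when $\beta<1$, and for the long-run average reward when $\beta=1$.

\section{Standard Reward Function}
\label{sec:standard}
\subsection{Features of the Immediate Reward Function}
\begin{definition}[\cite{LWC11}]
A function $F:[0,1]^k\to\mathbb{R}$ is \emph{standard} if it is symmetric, affine in each variable, and nondecreasing in each variable.
\end{definition}

Put $f(i)=F(1[i],0[k-i])$. Expanding in each variable gives $F(A)=\E f(k-\xi(A))$. Standard functions therefore correspond exactly to nondecreasing rewards $f(i)$ for finding $i$ good channels. Let $d(i)=f(i+1)-f(i)$. The slope of $F$ at a list $A$ of length $k-1$ is
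\[
F'(A)=F(A,1)-F(A,0)=\E\,d(k-1-\xi(A))\ge0,
\]
and we set
\[
\Fmin=\min_{A\in I^{k-1}}F'(A),\qquad \Fmax=\max_{A\in I^{k-1}}F'(A).
\]
Some of the cited papers take these extrema over $[0,1]^{k-1}$, which can only lower the ratio $\Fmin/\Fmax$. Theorems~\ref{thm:main} and~\ref{thm:sharp} hold under either convention.

\subsection{Features of the Accumulative Reward Function}
The framework of this subsection comes from~\cite{Ahmad09,AL09} and was applied to nonlinear rewards in~\cite{LWC11,LLA13}. We include the short proofs.

The \emph{list policy} senses the first $k$ channels of a list, keeps the good ones at the front, and sends the bad ones to the back. Its value over $h$ slots is given by $W_0=0$ and
\begin{equation}
\label{eq:W}
W_h(A,B)=F(A)+\beta\,\E\,W_{h-1}\big(p[k-\xi],\tau B,q[\xi]\big),\qquad \xi=\xi(A),
\end{equation}
for $A\in[0,1]^k$ and $B\in[0,1]^{N-k}$. A nonincreasing list stays nonincreasing, so on such lists $W_h$ is the value of the greedy policy.

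\begin{lemma}[symmetry and affinity]
\label{lem:affine}
$W_h$ is symmetric in its first $k$ arguments and affine in each of its $N$ arguments.
\end{lemma}
\begin{proof}
Both $F(A)$ and the probabilities $\Prob(\xi(A)=i)$ are symmetric in the entries of $A$ and affine in each of them. Each entry of $B$ occurs once in the argument of $W_{h-1}$ in~\eqref{eq:W}, through the affine map $\tau$. The claim follows by induction on $h$.
\end{proof}

For $0\le z\le k$ and lists with $k-z+|C|+1+|D|=N$, define
\begin{equation}
\label{eq:R}
R_h(z;y,C,D)=W_h\big(p[k-z],C,y,D\big)-W_h\big(p[k-z],y,C,D\big).
\end{equation}
This is the cost of letting a channel with belief $y$ overtake the channels $C$ when $z$ sensing positions are vacant.

\begin{lemma}[exchange identity]
\label{lem:identity}
Let $|A|=k-1$, $|B|=M$, $h\ge1$ and $\xi=\xi(A)$. Then
\[
W_h(A,x,y,B)-W_h(A,y,x,B)=(x-y)\Big\{F'(A)-\beta\,\E\,R_{h-1}\big(\xi;q,\tau B,q[\xi]\big)\Big\}.
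\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:affine}, the left side equals $(x-y)\{W_h(A,1,0,B)-W_h(A,0,1,B)\}$. By~\eqref{eq:W},
\begin{align*}
W_h(A,1,0,B)&=F(A,1)+\beta\,\E\,W_{h-1}\big(p[k-\xi],q,\tau B,q[\xi]\big),\\
W_h(A,0,1,B)&=F(A,0)+\beta\,\E\,W_{h-1}\big(p[k-\xi],\tau B,q,q[\xi]\big).
\end{align*}
Subtracting gives the identity.
\end{proof}

Let $\EX_h$ be the following statement: \emph{for every list in $I^N$, sorted or not, exchanging two adjacent entries so that the larger comes first does not decrease $W_h$.} The statement $\EX_0$ is trivial.

\begin{lemma}[reduction]
\label{lem:reduction}
\emph{(a)} Suppose that $\EX_{h-1}$ holds and that, with $\xi=\xi(A)$,
\begin{equation}
\label{eq:key}
\beta\,\E\,R_{h-1}\big(\xi;q,\tau B,q[\xi]\big)\le F'(A)\qquad\text{for all }A\in I^{k-1},\ B\in I^M.
\end{equation}
Then $\EX_h$ holds.

\emph{(b)} If $\EX_h$ holds for all finite $h\le T$, the greedy policy is optimal up to horizon $T$.
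\end{lemma}
\begin{proof}
(a) Consider an exchange of positions $i$ and $i+1$. For $i<k$ use Lemma~\ref{lem:affine}. For $i=k$ use Lemma~\ref{lem:identity} and~\eqref{eq:key}. For $i>k$ use~\eqref{eq:W}, the monotonicity of $\tau$, and $\EX_{h-1}$.

(b) Let $\Omega^\downarrow$ be the nonincreasing rearrangement of $\Omega\in I^N$. We show $V_h(\Omega)=W_h(\Omega^\downarrow)$ by induction on $h$. In~\eqref{eq:dp}, arrange $B$ in nonincreasing order. The argument of $V_{h-1}$ is then nonincreasing, so the expression in braces equals $W_h(A,B)$. Sorting by adjacent exchanges gives $W_h(A,B)\le W_h(\Omega^\downarrow)$, with equality for the greedy split.
\end{proof}

\section{Optimality of the Greedy Policy for Standard Reward Functions}
\label{sec:opt}
We first state the optimality condition and its sharpness, then the lemmas on which they rest, and then give the proofs. With $c_i=\tau^ip$, put
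\[
w_j=p\,\theta^j\prod_{i=1}^{j-1}(1-c_i),\qquad \rho_n=\sum_{j=1}^n w_j\quad(0\le n\le\infty).
\]
We shall see that $\rho_\infty\le1$. Define a Markov chain on $\{0,\dots,k\}$ by
\begin{equation}
\label{eq:Z}
Z_1=\xi(p[k-1]),\qquad
Z_{j+1}=\begin{cases}
1+\xi\big(p[k-Z_j],c_j[Z_j-1]\big),& Z_j\ge1,\\
0,& Z_j=0,
\end{cases}
\end{equation}
with fresh randomness at each step. Thus $Z_1$ is binomial with parameters $k-1$ and $1-p$. One may think of $Z_j$ as the number of channels replaced $j$ slots after an exchange. Put
\[
\sigma_j=\Prob(Z_1+\dots+Z_j\le M),\qquad
\bar\rho(N,k,T)=\sum_{j=1}^{\min\{T-1,M\}}w_j\sigma_j .
\]

\begin{theorem}
\label{thm:main}
Let $F$ be standard and $T\le\infty$. The greedy policy is optimal up to horizon $T$ if
\begin{equation}
\label{eq:condition}
\Fmin\ge\bar\rho(N,k,T)\,\Fmax .
\end{equation}
In particular, this holds if $\Fmin\ge\rho_n\Fmax$ for $n=\min\{T-1,N-k-1\}$.
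\end{theorem}

To state the converse, define the \emph{critical ratio} $\rho^*(N,k,T)$ as the infimum of those $r\ge0$ for which the greedy policy is optimal up to horizon $T$ for every standard $F$ with $\Fmin\ge r\Fmax$. Theorem~\ref{thm:main} says that $\rho^*\le\bar\rho$. Let
\[
\zeta_1=1-p,\qquad \zeta_{j+1}=1-p+(p-c_j)\zeta_j,
\]
and let $\nu(\alpha)$ be the number of $j\ge1$ with $1+\zeta_1+\dots+\zeta_j<\alpha$.

\begin{theorem}
\label{thm:sharp}
Let $p<1$ and $2\le T\le\infty$.

\emph{(a)} We have
\[
\sup_{N,k}\rho^*(N,k,T)=\rho_{T-1}.
\]
More precisely, for each $0\le r<\rho_{T-1}$ there are $N$, $k$ and a concave $f$, with all increments in $[r,1]$, for which the greedy policy is not optimal up to horizon $T$. If $T<\infty$, the failure can be arranged at horizon $T$ itself. If $T=\infty$ and $\beta<1$, it can be arranged for the infinite-horizon discounted reward.

\emph{(b)} Let $k\to\infty$ and $N/k\to\alpha\in[1,\infty]$, where $\alpha\ne1+\zeta_1+\dots+\zeta_j$ for all $j\ge1$. Then
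\[
\lim\rho^*(N,k,T)=\lim\bar\rho(N,k,T)=\rho_{\min\{T-1,\nu(\alpha)\}}.
\]
\end{theorem}

We need four lemmas. Say that an argument $(z;y,C,D)$ of $R_h$ has \emph{ceiling} $c$ if $c\in I$, $c>0$, the number $y$ and all entries of $C$ lie in $[q,c]$, and all entries of $D$ lie in $I$.

\begin{lemma}[one step]
\label{lem:step}
Let $h\ge1$ and assume $\EX_{h-1}$ and $\EX_h$. Let $(z;y,C,D)$ have ceiling $c$, and put $\ell=|C|$.

\emph{(a)} If $z>\ell$, then $R_h(z;y,C,D)=0$.

\emph{(b)} If $z=0$, then, with $\xi=\xi(p[k])$,
\[
R_h(0;y,C,D)=\beta\,\E\,R_{h-1}\big(\xi;\tau y,\tau C,(\tau D,q[\xi])\big).
\]

\emph{(c)} If $1\le z\le\ell$, write $C=(C',\gamma,C'')$ with $|C'|=z-1$, and put $A=(p[k-z],C')$ and $Z=1+\xi(A)$. Then
\begin{equation}
\label{eq:step}
R_h(z;y,C,D)\le\frac{c-y}{c}\Big\{\gamma F'(A)+\beta(1-\gamma)\,\E\,R_{h-1}\big(Z;q,\tau C'',(\tau D,q[Z])\big)\Big\}.
\end{equation}
In \emph{(b)} and \emph{(c)}, the arguments of $R_{h-1}$ have ceiling $\tau c$.
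\end{lemma}

To solve this recursion, let
\[
g_n(c)=\sum_{j=0}^{n-1}\theta^j\prod_{i=0}^{j-1}(1-\tau^ic).
\]
Then $g_0=0$, $g_n$ is nondecreasing in $n$, and
\begin{equation}
\label{eq:grec}
g_n(c)=1+\theta(1-c)\,g_{n-1}(\tau c),\qquad \rho_n=\theta p\,g_n(c_1).
\end{equation}
For $0\le z\le k$, $\ell\ge0$ and $c\in I$, define $G_0=0$ and, for $h\ge1$,
\begin{equation}
\label{eq:G}
G_h(z,\ell,c)=\begin{cases}
g_{\min\{h,\ell\}}(c),& z=0,\\
1+\theta(1-c)\,\E\,G_{h-1}(\widehat Z,\ell-z,\tau c),& 1\le z\le\ell,\\
0,& z>\ell,
\end{cases}
\end{equation}
where $\widehat Z=1+\xi(p[k-z],c[z-1])$.

\begin{lemma}[comparison functions]
\label{lem:g}
For $c\in I$ and $n\ge0$,
\begin{equation}
\label{eq:gineq}
c\,g_n(c)\le1-\prod_{i=0}^{n-1}(1-\tau^ic),\qquad
\theta c\,g_n(\tau c)\le1,\qquad
\theta g_n(\tau c)\le g_n(c).
\end{equation}
Moreover $0\le G_h(z,\ell,c)\le g_{\min\{h,\ell\}}(c)$, and $G_h(z,\ell,c)$ is nondecreasing in $\ell$ and nonincreasing in $z$.
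\end{lemma}

The middle inequality in~\eqref{eq:gineq}, at $c=p$, gives $\rho_\infty\le1$.

\begin{lemma}[cost of overtaking]
\label{lem:cost}
Assume $\EX_0,\dots,\EX_h$. If $(z;y,C,D)$ has ceiling $c$, then
\[
R_h(z;y,C,D)\le\Fmax\,(c-y)\,G_h(z,|C|,c).
\]
\end{lemma}

The last lemma is needed only for Theorem~\ref{thm:sharp}. For $b\in I$ put $b_j=\tau^jb$, and define $\zeta_j(b)$ like $\zeta_j$, with $b_j$ in place of $c_j$. Thus $\zeta_j(p)=\zeta_j$.

\begin{lemma}[concentration]
\label{lem:conc}
Fix $p<1$, $b\in I$, $n\ge0$ and $\eta>0$. Let $Y_1=\xi(p[k-1])$. Suppose that on the event $Y_1\ge1$, for $1\le j\le n$, the conditional law of $Y_{j+1}$ given $Y_1,\dots,Y_j$ is that of $\xi(A_j)$, where $A_j$ is obtained from $(p[k-Y_j],b_j[Y_j])$ by changing at most one entry. Then
\[
\Prob\Big(\max_{j\le n+1}|Y_j/k-\zeta_j(b)|>\eta\Big)
\]
tends to zero exponentially fast as $k\to\infty$.
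\end{lemma}

\begin{remark}
Lemma~\ref{lem:cost} at horizon $h-1$ uses only $\EX_0,\dots,\EX_{h-1}$, and it is then used to prove $\EX_h$. This interlocking of an exchange inequality with a bound on a cyclic shift, and the conditioning on the displaced channel, are taken from~\cite{AL09,LWC11,LLA13}. The new steps are the interpolation between $y=0$ and $y=c$ in~\eqref{eq:step} and the tracking of $(z,\ell,c)$. Lemmas~\ref{lem:g} and~\ref{lem:conc} do not involve the reward and are proved in the appendices.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
In case (a), the two lists in~\eqref{eq:R} differ by a permutation of their first $k$ entries, so Lemma~\ref{lem:affine} applies. In case (b), both lists begin with $p[k]$, and the identity follows from~\eqref{eq:W}.

Consider case (c). Moving $c$ forward past the entries of $C$ does not decrease $W_h$, by $\EX_h$. Hence $R_h(z;c,C,D)\le0$. Since $R_h$ is affine in $y$ on $[0,1]$,
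\begin{equation}
\label{eq:interp}
R_h(z;y,C,D)=\frac{c-y}{c}R_h(z;0,C,D)+\frac yc\,R_h(z;c,C,D)\le\frac{c-y}{c}R_h(z;0,C,D).
\end{equation}
By symmetry in the first $k$ entries,
\[
R_h(z;0,C,D)=W_h(A,\gamma,C'',0,D)-W_h(A,0,\gamma,C'',D).
\]
This is affine in $\gamma$, so it suffices to bound it at $\gamma=1$ and $\gamma=0$.

\emph{Case 1: $\gamma=1$.} The immediate rewards differ by $F'(A)$. Given $Z=1+\xi(A)$, the two lists in the next slot are
\[
\big(p[k-Z+1],\tau C'',q,\tau D,q[Z-1]\big)\quad\text{and}\quad\big(p[k-Z+1],\tau C'',\tau D,q[Z]\big).
\]
Both lie in $I^N$. The second arises from the first by moving $q$ backward past entries that are at least $q$. By $\EX_{h-1}$, it has at least the value of the first. So the difference is at most $F'(A)$.

\emph{Case 2: $\gamma=0$.} The immediate rewards agree. The two lists in the next slot are
\[
\big(p[k-Z],\tau C'',q,\tau D,q[Z]\big)\quad\text{and}\quad\big(p[k-Z],q,\tau C'',\tau D,q[Z]\big).
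\]
So the difference equals $\beta\,\E\,R_{h-1}(Z;q,\tau C'',(\tau D,q[Z]))$.

Weighting the cases by $\gamma$ and $1-\gamma$ and using~\eqref{eq:interp} gives~\eqref{eq:step}. The assertion about ceilings holds because $\tau$ is increasing with values in $I$, and $\tau c\ge\delta c>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We use induction on $h$. Put $\ell=|C|$. Both sides vanish if $h=0$ or $z>\ell$, which leaves two cases.

\emph{Case 1: $z=0$.} We have $\beta(\tau c-\tau y)=\theta(c-y)$. Lemma~\ref{lem:step}(b), the induction hypothesis and Lemma~\ref{lem:g} give
\[
R_h(0;y,C,D)\le\Fmax(c-y)\,\theta g_{\min\{h,\ell\}}(\tau c)\le\Fmax(c-y)\,g_{\min\{h,\ell\}}(c),
\]
as required.

\emph{Case 2: $1\le z\le\ell$.} Let $\overline G=\E\,G_{h-1}(\widehat Z,\ell-z,\tau c)$, as in~\eqref{eq:G}. The entries of $C'$ are at most $c$, so $Z$ in~\eqref{eq:step} is stochastically at least $\widehat Z$. Since $G_{h-1}$ is nonincreasing in its first argument and $\beta(\tau c-q)=\theta c$, the induction hypothesis gives
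\[
\beta\,\E\,R_{h-1}\big(Z;q,\tau C'',(\tau D,q[Z])\big)\le\Fmax\,\theta c\,\overline G.
\]
The braces in~\eqref{eq:step} are therefore at most $\Fmax\{\gamma+(1-\gamma)\theta c\,\overline G\}$. By Lemma~\ref{lem:g}, $\theta c\,\overline G\le1$, so this expression is nondecreasing in $\gamma$. As $\gamma\le c$, it is at most
\[
\Fmax\{c+(1-c)\theta c\,\overline G\}=\Fmax\,c\,G_h(z,\ell,c).
\]
Multiplying by $(c-y)/c$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $1\le h\le T$ be finite and assume $\EX_0,\dots,\EX_{h-1}$. By Lemma~\ref{lem:reduction} and induction, it suffices to prove~\eqref{eq:key}.

Let $A\in I^{k-1}$, $B\in I^M$ and $\xi=\xi(A)$. The argument $(\xi;q,\tau B,q[\xi])$ has ceiling $c_1$, and $\beta(c_1-q)=\theta p$. Also $\xi$ is stochastically at least $Z_1$. Lemmas~\ref{lem:cost} and~\ref{lem:g} give
\begin{equation}
\label{eq:almost}
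\beta\,\E\,R_{h-1}\big(\xi;q,\tau B,q[\xi]\big)\le\Fmax\,\theta p\,\E\,G_{h-1}(Z_1,M,c_1).
\end{equation}
We claim that
\[
\theta p\,G_{h-1}(Z_1,M,c_1)=\sum_{j=1}^{\min\{h-1,M\}}w_j\,\Prob(Z_1+\dots+Z_j\le M\mid Z_1).
\]
If $Z_1=0$, all these probabilities equal $1$, and the claim is the second identity in~\eqref{eq:grec}. If $Z_1\ge1$, iterating~\eqref{eq:G} gives the same sum over $1\le j\le h-1$. Its terms with $j>M$ vanish, because every $Z_j$ is then at least $1$.

Taking expectations, the right side of~\eqref{eq:almost} is at most $\bar\rho(N,k,T)\Fmax$. By~\eqref{eq:condition}, this is at most $\Fmin\le F'(A)$. The last assertion of the theorem follows from $\sigma_j\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $k\to\infty$ with $N/k\to\alpha\in[1,\infty]$. Fix a finite $n$ with $1\le n\le\nu(\alpha)$, and fix $0\le r<\rho_n$. Steps 1--3 show that for all large $k$ the greedy policy is suboptimal at horizon $n+1$, for a concave $f$ with increments in $[r,1]$. The reward is chosen to have slope about $r$ in the first slot and about $1$ in the next $n$ slots. Step 4 deduces the theorem.

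\emph{Step 1: the instance.} Put $w_j(b)=b\,\theta^j\prod_{i=1}^{j-1}(1-b_i)$. By continuity, we can choose $b\in(q,p)$ so close to $p$ that
\begin{equation}
\label{eq:b}
\sum_{j=1}^nw_j(b)>r,\qquad \sum_{j=1}^n\zeta_j(b)<\alpha-1.
\end{equation}
Since $p<1$, we have $b_j\le\tau p<p$ for $j\ge1$, and hence $\zeta_j(b)>1-p$ for $j\ge2$. Choose $\kappa$ with
\begin{equation}
\label{eq:kappa}
1-\zeta_j(b)<\kappa<p\qquad(2\le j\le n+1).
\end{equation}
Let $f(0)=0$, with $d(i)=1$ for $i<\kappa k$ and $d(i)=r$ for $i\ge\kappa k$. As $r<1$, the function $f$ is concave, nondecreasing, and takes values in $[0,k]$. All slopes of $F$ lie in $[r,1]$.

Start from the sorted list $L=(p[k],b[N-k])$, and compare the greedy policy with the list policy started from the rearrangement $\widetilde L=(p[k-1],b,p,b[M])$. In Steps 1--3, let $(Z_j)$ be the chain~\eqref{eq:Z} with $b_j$ in place of $c_j$. Lemma~\ref{lem:identity} gives
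\begin{equation}
\label{eq:gain}
\frac{W_{n+1}(\widetilde L)-W_{n+1}(L)}{p-b}=\beta\,\E\,R_n\big(Z_1;q,b_1[M],q[Z_1]\big)-F'(p[k-1]).
\end{equation}
Since $\kappa<p$, the law of large numbers gives $F'(p[k-1])\to r$.

\emph{Step 2: an unlimited supply of channels.} Consider the system in which bad channels are always replaced from an unlimited supply of unsensed channels, all with current belief $c$. For $A\in[0,1]^k$, its value is given by $U_0=0$ and
\[
U_h(A;c)=F(A)+\beta\,\E\,U_{h-1}\big((p[k-\xi],(\tau c)[\xi]);\tau c\big),\qquad\xi=\xi(A).
\]
As in Lemma~\ref{lem:affine}, $U_h$ is symmetric in the entries of $A$ and affine in each. For $|A|=k-1$ put $U_h'(A;c)=U_h((A,1);c)-U_h((A,0);c)$. The two successor lists differ in one entry, which is $p$ in the first and $\tau c$ in the second. As $\beta(p-\tau c)=\theta(1-c)$,
\[
U'_h(A;c)=F'(A)+\theta(1-c)\,\E\,U'_{h-1}\big((p[k-1-\xi],(\tau c)[\xi]);\tau c\big),\qquad \xi=\xi(A).
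\]
For $z\ge1$ let $A_z^+=(p[k-z],b_1[z])$ and $A_z^-=(p[k-z],q,b_1[z-1])$. Iterating the last identity and using $\beta(b_1-q)=\theta b$, we obtain for every $h$
\begin{equation}
\label{eq:U}
\beta\big\{U_h(A_z^+;b_1)-U_h(A_z^-;b_1)\big\}=\sum_{j=1}^hw_j(b)\,\E\big[d(k-Z_{j+1})\mid Z_1=z\big].
\end{equation}

\emph{Step 3: the finite supply is rarely exhausted.} If $1\le Z_1\le M$, the two lists that define $R_n$ in~\eqref{eq:gain} begin with $A^+_{Z_1}$ and $A^-_{Z_1}$, and each continues with at least $M-Z_1$ entries equal to $b_1$.

Fix either sign, and run the unlimited system from $A^\pm_{Z_1}$. Let $Y_1=Z_1$, and let $Y_{j+1}$ be the number of bad channels sensed in its $j$th slot. If $Y_1\ge1$ and $Y_1+\dots+Y_n\le M$, then during $n$ slots the finite list provides the same replacements as the unlimited supply. The two systems can therefore be coupled to earn the same rewards on this event.

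We have $\Prob(Y_1=0)=p^{k-1}$ and $M/k\to\alpha-1$. By~\eqref{eq:b} and Lemma~\ref{lem:conc}, the event fails with exponentially small probability. Total rewards lie in $[0,nk]$, so its failure contributes $o(1)$ to the expectations. Hence~\eqref{eq:U} gives
\begin{equation}
\label{eq:limit}
\beta\,\E\,R_n\big(Z_1;q,b_1[M],q[Z_1]\big)=\sum_{j=1}^nw_j(b)\,\E\big[d(k-Z_{j+1});\,Z_1\ge1\big]+o(1).
\end{equation}
Lemma~\ref{lem:conc} also applies to $(Z_j)$, because $1+\xi(A)$ has the law of $\xi(A,0)$. By~\eqref{eq:kappa}, each expectation on the right of~\eqref{eq:limit} tends to $1$. Thus~\eqref{eq:gain} tends to $\sum_{j\le n}w_j(b)-r>0$, and the greedy policy is strictly suboptimal for all large $k$.

\emph{Step 4: conclusion.} For (b), apply Steps 1--3 to every finite $n$ with $1\le n\le\min\{T-1,\nu(\alpha)\}$ and every $0\le r<\rho_n$. This gives
\[
\liminf\rho^*(N,k,T)\ge\rho_{\min\{T-1,\nu(\alpha)\}},
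\]
a bound that is trivial when $\nu(\alpha)=0$. In the other direction, $\rho^*\le\bar\rho\le\rho_{T-1}$, which settles $\alpha=\infty$. If $\alpha<\infty$, then $\nu=\nu(\alpha)$ is finite, because $\zeta_j\ge1-p$. The hypothesis on $\alpha$ gives $\zeta_1+\dots+\zeta_{\nu+1}>\alpha-1$, so Lemma~\ref{lem:conc} with $b=p$ gives $\sigma_{\nu+1}\to0$. Since $\sigma_j$ is nonincreasing and $\rho_\infty\le1$,
\[
\rho^*\le\bar\rho\le\rho_{\min\{T-1,\nu\}}+\sigma_{\nu+1}.
\]
This proves (b).

Taking $\alpha=\infty$ proves (a), apart from its last sentence. For finite $T$ we take $n=T-1$, so that the failure occurs at horizon $T$.

Finally, let $T=\infty$, $\beta<1$ and $r<\rho_\infty$. Choose $n$ with $r<\rho_n$, and use the instance of Step 1 with $M=k^2$. The supply now lasts for $k$ slots with certainty. Hence~\eqref{eq:gain} and~\eqref{eq:limit} hold with $k$ in place of $n$, the error in~\eqref{eq:limit} being at most $k^2p^{k-1}$. The terms with $j>n$ are nonnegative, so $W_{k+1}(\widetilde L)-W_{k+1}(L)$ has a positive lower limit. The slots after the first $k+1$ contribute at most $k\beta^{k+1}/(1-\beta)=o(1)$. So for large $k$ the greedy policy is also suboptimal over the infinite horizon.
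\end{proof}

\begin{corollary}
\label{cor:compare}
With $n=\min\{T-1,N-k-1\}$,
\[
\bar\rho(N,k,T)\le\rho_n\le\min\Big\{\beta\Big(1-\frac q{c_1}\Big)\big(1-(1-p)^n\big),\ \ p\sum_{j=1}^n(\beta\delta)^j\Big\}.
\]
Hence each condition in the table of Section~\ref{sec:intro} implies~\eqref{eq:condition}.
\end{corollary}
\begin{proof}
By~\eqref{eq:grec}, $\rho_n=\beta(1-q/c_1)\,c_1g_n(c_1)$. The first bound follows from~\eqref{eq:gineq} and $c_i\le p$. The second holds term by term. For the comparison with the table, note that $1-q/c_1\le1-q$.
\end{proof}

In particular, we recover the known optimality for linear rewards and for $k=1$, where $\Fmin=\Fmax$, and for $k=N-1$, where $\bar\rho=0$. The next corollary shows that an exponentially small ratio suffices throughout the range $N/k<2-p$. By Theorem~\ref{thm:sharp}(b), the critical ratio stays bounded away from zero once the limit of $N/k$ exceeds $2-p$. Write $\mathrm{KL}(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$.

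\begin{corollary}
\label{cor:dense}
Let $k\ge2$, $0\le\varepsilon<1-p$ and $N-k-1\le\varepsilon(k-1)$. The greedy policy is optimal for every horizon and every $\beta\le1$ if
\[
\Fmin\ge e^{-(k-1)\mathrm{KL}(\varepsilon\|1-p)}\,\Fmax .
\]
\end{corollary}
\begin{proof}
We have $\bar\rho\le\sigma_1\rho_\infty\le\Prob(Z_1\le\varepsilon(k-1))$. The Chernoff--Hoeffding bound~\cite{Hoeffding63} shows that this binomial tail is at most $e^{-(k-1)\mathrm{KL}(\varepsilon\|1-p)}$.
\end{proof}

\section{Applications in Cognitive Radio Networks}
\label{sec:app}
We now take a good channel to be one left idle by its primary user, and consider three rewards for a secondary user. In this section $k\ge2$ and $0<q<p<1$.

\subsection{Application 1: One Idle Channel Suffices}
The user earns one unit if at least one sensed channel is idle~\cite{WC11,LWC11}. Then $F(A)=1-\prod_i(1-a_i)$, and $F'(A)=\prod_i(1-a_i)$ for $|A|=k-1$. Hence
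\[
\Fmin/\Fmax=\mu^{-(k-1)},\qquad \mu=1+\frac{\delta}{1-p}.
\]
For $N\ge2k$ and $T\ge2$, the conditions on this ratio, including~\eqref{eq:condition}, allow only $\beta=O(\mu^{-k})$. Applying Lemma~\ref{lem:step} directly to this reward gives the correct order.

\begin{theorem}
\label{thm:or}
Let $F(A)=1-\prod_i(1-a_i)$ and $\lambda=1+\delta(1-q)$.

\emph{(a)} If $\beta\delta\lambda^{k-1}\le\frac12$, the greedy policy is optimal for every $N$ and every horizon.

\emph{(b)} If $N\ge2k$ and $\beta\delta q(1-p)(\lambda^{k-1}-1)>1$, it is not optimal up to horizon $2$.
\end{theorem}

Thus, for fixed $p$ and $q$ and for $N\ge2k$, the supremum of the discount factors for which the greedy policy is optimal at all horizons lies between two constant multiples of $\lambda^{-k}$. Note that $\lambda<\mu$.

\begin{proof}
Put $s=\tau q$, so that $\lambda=1+p-s\le2$. Let $\phi(z)=(1-p)^{k-z}(1-s)^{z-1}$ for $0\le z\le k$. This is nondecreasing in $z$. For $A\in I^{k-1}$ we have $a_i(1-p)\le p(1-a_i)$, and therefore
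\begin{equation}
\label{eq:phi}
\E\,\phi(1+\xi(A))=\prod_i\big[a_i(1-p)+(1-a_i)(1-s)\big]\le\lambda^{k-1}F'(A),
\end{equation}
with equality for $A=p[k-1]$. The same computation gives $\E\,\phi(\xi(p[k]))=\lambda^k\phi(0)$.

(a) We claim that, under $\EX_0,\dots,\EX_h$,
\begin{equation}
\label{eq:orclaim}
R_h(z;y,C,D)\le2(c-y)\phi(z)
\end{equation}
whenever the argument has ceiling $c$ and all entries of $C$ are at least $s$. The last property is preserved by $\tau$, so we may use induction on $h$. The cases $h=0$ and $z>|C|$ are trivial. For $z=0$, Lemma~\ref{lem:step}(b) bounds the left side by $2(c-y)\theta\lambda^k\phi(0)$, and $\theta\lambda^k\le\lambda/2\le1$. For $1\le z\le|C|$, the induction hypothesis and~\eqref{eq:phi} bound the braces in~\eqref{eq:step} by
\[
cF'(A)+2\theta c\,\lambda^{k-1}F'(A)\le2cF'(A)\le2c\,\phi(z).
\]
The last inequality holds because the entries of $C'$ are at least $s$. This proves~\eqref{eq:orclaim}.

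Now assume $\EX_0,\dots,\EX_{h-1}$. By~\eqref{eq:orclaim} with $c=c_1$, the left side of~\eqref{eq:key} is at most
\[
2\theta p\,\E\,\phi(\xi(A))\le2\theta p\,\E\,\phi(1+\xi(A))\le2\theta\lambda^{k-1}F'(A)\le F'(A).
\]
Lemma~\ref{lem:reduction} completes the proof.

(b) Apply Lemma~\ref{lem:identity} with $h=2$, $A=p[k-1]$, $x=p$, $y=q$ and $B=q[M]$. The list $(A,x,y,B)$ is sorted. Since $M\ge k-1$, we have $R_1(z;q,s[M],q[z])=(s-q)\phi(z)$ for $1\le z\le k-1$, while $R_1$ vanishes for $z=0$. Using $s-q=\delta q$ and the equality case of~\eqref{eq:phi},
\[
\beta\,\E\,R_1\big(\xi;q,s[M],q[\xi]\big)=\theta q\,\frac{1-p}{1-s}\,\big(\lambda^{k-1}-p^{k-1}\big)F'(A)>F'(A).
\]
So exchanging $x$ and $y$ strictly increases $W_2$.
\end{proof}

\subsection{Application 2: At Most $m$ Channels Can Be Used}
Let $f(i)=\min\{i,m\}$ with $1\le m\le k$, as in~\cite{LLA13}. The slope $F'(A)$ is the probability that fewer than $m$ of the channels in $A$ are idle. By Theorem~\ref{thm:main}, the greedy policy is optimal for every $N$ and every horizon if
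\[
\frac{\Prob(\mathrm{Bin}(k-1,p)<m)}{\Prob(\mathrm{Bin}(k-1,q)<m)}\ge\rho_\infty .
\]
For example, take $p=0.6$, $q=0.1$ and $\beta=1$. Then $w_1=0.3$, $w_2=0.09$ and $w_3=0.0315$. Since $c_j\ge0.2$, we have $w_{j+1}\le0.4\,w_j$, and so
\[
\rho_\infty\le0.39+0.0315/0.6=0.4425.
\]
The best threshold in the table of Section~\ref{sec:intro} that is valid for all $N$ and $T$ is $0.9$. For $(k,m)=(2,1)$ the ratio is $4/9>0.4425$, so the greedy policy is optimal for every $N$, every horizon and every $\beta\le1$, and also for the average reward. The earlier conditions, required for all $N$ and $T$, cover only $\beta\le8/13$.

\subsection{Application 3: All Sensed Channels Must Be Idle}
Let $F(A)=\prod_ia_i$, so that $\Fmin/\Fmax=(q/p)^{k-1}$. As soon as $N\ge k+2$ and $T\ge2$, the earlier conditions require $\beta$ to be exponentially small in $k$. By Corollary~\ref{cor:dense}, the greedy policy is optimal for every $\beta\le1$ and every horizon whenever, for some $0\le\varepsilon<1-p$,
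\[
N-k-1\le\varepsilon(k-1)\qquad\text{and}\qquad \mathrm{KL}(\varepsilon\|1-p)\ge\ln(p/q).
\]
Since $\mathrm{KL}(0\|1-p)=\ln(1/p)$, the second inequality has a positive solution $\varepsilon$ whenever $q>p^2$. For $p=0.5$ and $q=0.4$ one may take $\varepsilon=1/6$. The number of unsensed channels may then grow linearly in $k$ without any discounting.

\section{Conclusion}
\label{sec:concl}
We have found the exact threshold on $\Fmin/\Fmax$ that guarantees optimality of the greedy policy for all standard rewards and all system sizes. We have also found the limiting threshold when $N$ and $k$ grow in proportion. Sharpness here refers to the worst reward and the worst initial belief in $[p_{01},p_{11}]^N$. For a particular reward, a fixed pair $(N,k)$, or the average-reward criterion, Theorem~\ref{thm:main} gives only a sufficient condition. Finding the critical ratio for fixed $(N,k)$, and its analogue for the average reward, remain open.

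\appendices
\section{Proof of Lemma~\ref{lem:g}}
We prove the first inequality in~\eqref{eq:gineq} by induction on $n$, for all $c\in I$ at once. It is trivial for $n=0$. For $n\ge1$ let $\Pi=\prod_{i=1}^{n-1}(1-\tau^ic)$. Since $\theta c\le\tau c$, the induction hypothesis at $\tau c$ gives
\begin{equation}
\label{eq:Pi}
\theta c\,g_{n-1}(\tau c)\le(\tau c)\,g_{n-1}(\tau c)\le1-\Pi .
\end{equation}
By~\eqref{eq:grec}, $c\,g_n(c)\le c+(1-c)(1-\Pi)=1-(1-c)\Pi$, as required. Thus~\eqref{eq:Pi} holds for every $n\ge1$, which gives the second inequality.

The third is trivial for $n=0$. For $n\ge1$ we have $g_n(\tau c)=g_{n-1}(\tau c)+\theta^{n-1}\Pi$. Hence, by~\eqref{eq:grec} and~\eqref{eq:Pi},
\[
g_n(c)-\theta g_n(\tau c)=1-\theta c\,g_{n-1}(\tau c)-\theta^n\Pi\ge(1-\theta^n)\Pi\ge0 .
\]

The properties of $G_h$ follow by induction on $h$. Nonnegativity and monotonicity in $\ell$ are immediate from~\eqref{eq:G}. For $1\le z\le\ell$, the upper bound follows from~\eqref{eq:grec} and
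\[
\min\{h-1,\ell-z\}\le\min\{h,\ell\}-1 .
\]
It is trivial for the other values of $z$, and it gives $G_h(1,\ell,c)\le G_h(0,\ell,c)$.

It remains to compare $z$ with $z+1$ for $1\le z<k$. If $z+1>\ell$, use nonnegativity. Otherwise, passing from $z$ to $z+1$ decreases $\ell-z$, and it replaces one entry $p$ by $c\le p$ in the definition of $\widehat Z$, which makes $\widehat Z$ stochastically larger. By the induction hypothesis, neither change increases the expectation in~\eqref{eq:G}.\qed

\section{Proof of Lemma~\ref{lem:conc}}
The mean of $Y_1$ is within $1$ of $(1-p)k$. On the event $Y_1\ge1$, the conditional mean of $Y_{j+1}$ is within $1$ of
\[
(1-p)(k-Y_j)+(1-b_j)Y_j=(1-p)k+(p-b_j)Y_j .
\]
Put $\varepsilon=\eta/(2n+2)$. By Hoeffding's inequality~\cite{Hoeffding63}, a sum of at most $k$ independent Bernoulli variables differs from its mean by more than $\varepsilon k$ with probability at most $2e^{-2\varepsilon^2k}$. So outside an event of probability at most
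\[
p^{k-1}+2(n+1)e^{-2\varepsilon^2k},
\]
we have $Y_1\ge1$, and each of $Y_1,\dots,Y_{n+1}$ is within $\varepsilon k$ of its conditional mean. Since $0\le p-b_j\le1$, induction on $j$ then gives $|Y_j-k\zeta_j(b)|\le j(\varepsilon k+1)$. For $j\le n+1$ and $k\ge1/\varepsilon$, this is at most $\eta k$.\qed

\end{document}
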